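# Riesz Bases of Localized Reproducing Kernels in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by learning with refinable kernels, we study the existence of Riesz bases of kernel functions. We prove that such a basis exists in every closed subspace of $L^2(\mathbb R^d)$ whose reproducing kernel is bounded by $C\exp(-c|x-y|^\beta)$ with $\beta>d$. No periodicity or smoothness is assumed, and the result extends to oblique projections on doubling metric spaces. In the plane the exponent is sharp: the statement holds for $\beta>2$ and fails for $\beta=2$. For every continuous compactly supported refinable function with linearly independent shifts, we obtain nested sampling sets at all scales, with uniform Riesz bounds and compactly supported Lagrange functions. We also obtain uniformly stable Lagrange interpolation by bivariate splines on quasi-uniform triangulations.

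**Keywords:** reproducing kernel Hilbert spaces, Riesz bases, complete interpolating sets, refinable kernels, multiresolution analysis, Lagrange interpolation, local lemma

## 1. Introduction

The purpose of this paper is to show that a subspace of $L^2$ with a sufficiently localized reproducing kernel always has a Riesz basis of kernel functions, in any number of variables.

We first explain how the question arises in learning. Let $K$ be a kernel on an input space $X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. For a countable $Z\subseteq X$, the family
$$K_Z:=\{K(\cdot,z):z\in Z\}$$
is a Riesz basis for $\mathcal H_K$ exactly when $f\mapsto f|_Z$ is an isomorphism from $\mathcal H_K$ onto $\ell^2(Z)$. Such a $Z$ is called a *complete interpolating set*. Samples on $Z$ determine a predictor stably, no sample is redundant, and the kernel matrices on finite subsets of $Z$ are uniformly well conditioned.

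Xu and Zhang (2007) introduced refinable kernels in order to learn from expanding training data. Given a bijection $\gamma$ of $X$ and $\lambda>0$, set $K_n(x,y):=\lambda^nK(\gamma^n(x),\gamma^n(y))$ for $n\in\mathbb Z$. The kernel $K$ is *$\gamma$-refinable* if $\mathcal H_K$ is contained isometrically in $\mathcal H_{K_1}$. The space $\mathcal H_K$ has a *multiresolution analysis* if, in addition, $\bigcap_n\mathcal H_{K_n}=\{0\}$ and some $K_Z$ is a Riesz basis. Their decomposition and reconstruction algorithms rest on this last hypothesis. They characterized it for a given $Z$, and decided it for $Z=\mathbb Z^d$ in two classes of kernels. This leaves two questions. Does a suitable $Z$ exist? Can the old samples be kept when the kernel is refined?

There is an extensive literature on the first question. A complete interpolating set must have a critical density (Landau, 1967; Führ et al., 2017). Under mild localization, there are frames with density arbitrarily close to the critical one (Balan et al., 2011; Bownik and van Velthoven, 2025), and likewise Riesz sequences (Bownik and van Velthoven, 2026). These results do not produce a basis, and in general there is none. This is the case for the Fock space (Seip, 1992) and for some Paley–Wiener spaces (Kozma et al., 2023).

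The existence theorems closest to ours use special structure. Examples are a nonvanishing symbol (Walter, 1992; Xu and Zhang, 2007), Gaussian or totally positive structure on the line (Demko, 1985; Baranov et al., 2022; de Dios Pont et al., 2026), and splines on suitably split triangulations (Nürnberger et al., 2006).

We show that decay of order $\exp(-c|x-y|^\beta)$ with $\beta>d$ is enough by itself (Theorem 5). The proof constructs a bounded weight for which each candidate point is of one of two kinds. Either a localized function of the space has a sharp weighted peak there, or every function of the space is much larger elsewhere. The points of the first kind form the required set. The weight is random, and it contains concentric ridges on which functions can be cut off.

The paper has six sections. In Section 2 we define localized kernels and prove two estimates for them. Section 3 constructs the weight. Section 4 contains the existence theorem, its sharpness, a version with compactly supported Lagrange functions, and the consequence for multiresolution analysis. In Section 5 we answer the second question for kernels defined by refinable functions. Section 6 discusses applications and what remains open.

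## 2. Localized Kernels

In this section we fix the setting and reduce the choice of $Z$ to a discrete set of candidates. Let $(X,\rho)$ be a separable metric space with closed balls $B(x,r)$ and a Borel measure $\mu$. We assume that there are real numbers $C_0,d\ge1$ such that for all $x\in X$ and $r\ge1$,
$$\mu(B(x,r))\le C_0r^d,\qquad B(x,2r)\text{ is covered by at most }C_0\text{ balls of radius }r.\tag{1}$$
Examples are Borel subsets of $\mathbb R^d$ with Lebesgue measure, and locally finite periodic subsets of $\mathbb R^d$ with counting measure.

An *$r$-net* is a maximal set whose distinct points are more than $r$ apart. By (1), an $r$-net with $r\ge4$ has $O(t^D)$ points in a ball of radius $tr$, where $t\ge1$ and $D:=\log_2C_0$.

A Borel function $\Pi:X\times X\to\mathbb C$ is a *projection kernel of order $\beta$* if for all $x,y\in X$,
$$|\Pi(x,y)|\le C_0\exp\big(-\rho(x,y)^\beta/C_0\big),\qquad\int_X\Pi(x,t)\Pi(t,y)\,d\mu(t)=\Pi(x,y).\tag{2}$$
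We do not require $\Pi$ to be hermitian. We call $\Pi$ *local* if it vanishes for $\rho(x,y)>r_0$, for some $r_0$. A local projection kernel has every order, after enlarging $C_0$.

Write $(\Pi g)(x):=\int\Pi(x,y)g(y)\,d\mu(y)$. Let $\mathcal V$ be the space of bounded Borel functions $f$ with $\Pi f=f$ at every point, and put $\|f\|_\infty:=\sup_X|f|$. By (2), $\Pi g\in\mathcal V$ for every bounded Borel function $g$.

We say that a kernel $K$ is *localized of order $\beta$* if $\mathcal H_K=\mathcal V\cap L^2(\mu)$ for such a $\Pi$, and the norm of $\mathcal H_K$ is equivalent to that of $L^2(\mu)$. We say that $K$ is *local* if $\Pi$ can be chosen local. The basic case is that $\mathcal H_K$ is a closed subspace of $L^2(\mu)$ and $\Pi=K$. Equivalence with the $L^2$ norm of some measure is necessary for our problem, since a Riesz basis $K_Z$ gives it for the counting measure on $Z$.

Unless stated otherwise, we assume from now on that $\beta>d$. In Sections 2–4, the letter $C$ denotes constants depending only on $C_0,d,\beta$. A parameter $R$ is "large" if it exceeds such a constant. By (1) and (2),
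$$\int_{\rho(x,y)\ge s}|\Pi(x,y)|\,d\mu(y)\le C\exp\big(-s^\beta/(2C_0)\big),\qquad s\ge0.\tag{3}$$
We set
$$\eta:=\sup_{x\in X}\int_{\rho(x,y)>R}|\Pi(x,y)|\,d\mu(y).$$
If $\Pi$ is local and $R\ge r_0$, then $\eta=0$.

The first lemma combines a dimension count in the manner of Landau (1967) with the classical choice of points by a maximal determinant. A maximum over the empty set is taken to be zero.

**Lemma 1** *For $R\ge4$ there is a set $E\subseteq X$, with at most $Ct^DR^d$ points in each ball of radius $tR$, $t\ge1$, such that for all $f\in\mathcal V$ and $x\in X$,*
$$|f(x)|\le CR^d\max_{E\cap B(x,2R)}|f|+CR^{2d}\eta\|f\|_\infty.\tag{4}$$

**Proof** Fix $c\in X$ and put $B':=B(c,2R)$. Define an operator $T$ on $L^2(B')$ by
$$(Tg)(y):=\int_{B'}g(t)\Pi(t,y)\,d\mu(t).$$
Its squared Hilbert–Schmidt norm is at most $CR^d$. Hence $T=T_1+T_2$, where $T_1$ has rank at most $CR^d$ and $\|T_2\|\le1/2$.

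For $x\in B(c,R)$ let $p_x:=\Pi(x,\cdot)|_{B'}$. By (2),
$$(p_x-Tp_x)(y)=\int_{X\setminus B'}\Pi(x,t)\Pi(t,y)\,d\mu(t),$$
which has modulus at most $C_0\eta$. Put $q_x:=(I-T_2)^{-1}T_1p_x$. Then $p_x-q_x=(I-T_2)^{-1}(I-T)p_x$ has norm at most $CR^{d/2}\eta$. Since $f=\Pi f$, it follows that
$$\Big|f(x)-\int_{B'}q_xf\,d\mu\Big|\le CR^d\eta\|f\|_\infty.\tag{5}$$

The vectors $q_x$ form a bounded set spanning a space of dimension $n\le CR^d$. Choose $x_1,\dots,x_n\in B(c,R)$ so that the determinant of $q_{x_1},\dots,q_{x_n}$ in this space has modulus at least half of its supremum. By Cramer's rule, $q_x=\sum_i\alpha_iq_{x_i}$ with $|\alpha_i|\le2$. Now (5) gives
$$|f(x)|\le2n\max_i|f(x_i)|+CR^{2d}\eta\|f\|_\infty,\qquad x\in B(c,R).$$
We let $E$ be the union of the sets $\{x_1,\dots,x_n\}$ as $c$ runs through an $R$-net. ∎

We write $\|f\|_E:=\sup_E|f|$ and $\tau_0:=R^{d+1}$. The next lemma describes the effect of cutting a function off along a sphere.

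**Lemma 2** *Let $R$ be large and $f\in\mathcal V$. Then $\|f\|_\infty\le\tau_0\|f\|_E$. Moreover, if $g:=\Pi(\chi_{B(c,r)}f)$ and $\delta:=\tau_0^3\eta\|f\|_E$, then the following statements hold:*

*(i) $|g(x)-f(x)|\le\delta$ if $\rho(x,c)\le r-R$.*

*(ii) $|g(x)|\le\delta$ if $\rho(x,c)>r+R$.*

*(iii) $|g(x)|\le\tau_0\max_{E\cap B(x,3R)}|f|+\delta$ for all $x\in X$.*

**Proof** By (3), the last term of (4) is at most $\|f\|_\infty/2$ for large $R$. This gives the first claim.

In (i), $f(x)-g(x)$ is an integral of $\Pi(x,\cdot)f$ over a set disjoint from $B(x,R)$. The same is true of $g(x)$ in (ii). Both therefore have modulus at most $\eta\|f\|_\infty\le\delta$. For (iii), we use $|g(x)|\le C\sup_{B(x,R)}|f|+\eta\|f\|_\infty$ and apply (4). ∎

## 3. Peak Points of a Random Weight

In this section we construct a weight $\tau^h$ on $E$ that decides which candidates are kept. We begin with the parameters.

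Let $\nu\in\mathbb N$ bound the number of points of any $r$-net, $r\ge4$, in a ball of radius $3r$. It depends only on $C_0$. Set
$$a:=\nu+2,\qquad k:=\lceil(\log R)^2\rceil,\qquad \ell:=6akR.$$
By Lemma 1, there is an integer $N$ with $1\le N\le Ck^DR^d$ that bounds the number of points of $E$ in a ball of radius $12\ell$. Set
$$M:=18N,\qquad H:=(\nu a+1)M.$$
We work with any number $\tau$ such that
$$\tau\ge\tau_0,\qquad\eta\,\tau^{2H+3}\le1.\tag{6}$$
The hypothesis $\beta>d$ enters through the estimate
$$H\log\tau_0\le CR^d(\log R)^{2D+1}=o(R^\beta),\qquad R\to\infty.\tag{7}$$
By (3) and (7), the choice $\tau=\tau_0$ satisfies (6) for large $R$. If $\eta=0$, every $\tau\ge\tau_0$ does.

Fix an $\ell$-net $\mathcal C$, whose points we call *centers*. For $c\in\mathcal C$ and $1\le j\le k$, put
$$n_c(x):=\Big\lfloor\frac{\rho(x,c)}{3R}\Big\rfloor,\qquad s_j:=2ak+(2j-1)a,\qquad\psi_{c,j}(x):=\max\{0,\,a-|n_c(x)-s_j|\}.$$
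The *ridges* $\psi_{c,1},\dots,\psi_{c,k}$ are nonzero on disjoint concentric shells, listed from the inside out. These shells lie in $B(c,2\ell)\setminus B(c,\ell)$.

Let $u(x)$, $x\in E$, be uniform on $\{0,\dots,M-1\}$, and let $\xi_{c,j}$ be uniform on $\{0,1\}$, all independent. Define
$$h(x):=u(x)+M\sum_{c\in\mathcal C}\sum_{j=1}^k\xi_{c,j}\psi_{c,j}(x),\qquad x\in E.$$
Then $h$ takes values in $\{0,\dots,H-1\}$. If $\rho(x,y)\le3R$, then $|n_c(x)-n_c(y)|\le1$, and only centers in $B(x,3\ell)$ contribute to $h(x)$ or $h(y)$. Hence
$$|h(x)-h(y)|\le(\nu+1)M,\qquad x,y\in E,\quad\rho(x,y)\le3R.\tag{8}$$

For each $z\in E$, fix a center $c(z)$ within distance $\ell$ of $z$, and put $U_z:=B(c(z),2\ell)$. Call $f\in\mathcal V$ *admissible at $z$* if
$$|f|\le\tau^{h}\ \text{ on }(E\cap U_z)\setminus\{z\},\qquad|f|\le\tau^H\ \text{ on }E\setminus U_z.$$
Let $\kappa(z)\in[0,\infty]$ be the supremum of $|f(z)|$ over these functions. We call $z$ *dominated* if
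$$\kappa(z)\le\tau^{h(z)-1}.$$

We call $z$ a *peak point* if there is a Borel function $g_0$, vanishing outside $U_z$ and with $\|g_0\|_\infty\le\tau^H$, such that $g:=\Pi g_0$ satisfies
$$g(z)=1,\qquad|g(x)|\le\tau^{h(x)-h(z)-1}\quad\text{for }x\in E\cap B(c(z),3\ell),\ x\ne z.\tag{9}$$
Such a $g$ is a *peak function* at $z$.

The following lemma is the central step. The first part of its proof is the threshold argument from the isolation lemma of Mulmuley et al. (1987). The second part uses the ridges.

**Lemma 3** *Let $R$ be large and let $\tau$ satisfy (6). For each $z\in E$, the probability that $z$ is neither dominated nor a peak point is at most $3/M+2^{-k}$.*

**Proof** The number $\kappa(z)$ does not depend on $u(z)$. With all other variables fixed, at most three values of $u(z)$ give $\tau^{h(z)-1}<\kappa(z)\le\tau^{h(z)+2}$. This event therefore has probability at most $3/M$. It remains to consider the event
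$$\kappa(z)>\tau^{h(z)+2}\quad\text{and}\quad z\text{ is not a peak point}.\tag{10}$$
Write $c:=c(z)$, and fix all variables except $\xi_{c,1},\dots,\xi_{c,k}$. We show that at most one of the $2^k$ remaining choices satisfies (10).

Suppose that two choices $\xi\ne\xi'$ do, and denote the corresponding functions by $h$ and $h'$. Let $j$ be the first index at which the choices differ. By symmetry we may assume that $\xi_{c,j}=0$ and $\xi'_{c,j}=1$. Then
$$h'(z)=h(z),\qquad h'(x)\ge h(x)\ \text{ if }n_c(x)\le s_j,\qquad h'(x)=h(x)+aM\ \text{ if }n_c(x)=s_j.\tag{11}$$

Since (10) holds for $\xi$, there is an admissible function whose modulus at $z$ exceeds $\tau^{h(z)+2}$. Dividing it by its value at $z$, we obtain $f\in\mathcal V$ with
$$f(z)=1,\qquad|f|\le\tau^{h-h(z)-2}\ \text{ on }(E\cap U_z)\setminus\{z\},\qquad\|f\|_E\le\tau^{H-2}.\tag{12}$$
We cut $f$ on the crest of the $j$-th ridge. Put $r:=3R(s_j+\frac12)$ and $g:=\Pi(\chi_{B(c,r)}f)$. By (6) and (12), the number $\delta$ in Lemma 2 is at most $\tau^{-H-2}$. In particular, $\delta\le\tau^{h'(x)-h(z)-2}$ for all $x\in E$.

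We claim that
$$|g(x)|\le2\tau^{h'(x)-h(z)-2},\qquad x\in E\setminus\{z\}.\tag{13}$$
If $\rho(x,c)\le r-R$, this follows from Lemma 2 (i), (11) and (12). If $\rho(x,c)>r+R$, it follows from Lemma 2 (ii).

In the remaining case we have $n_c(x)=s_j$. Each $y\in E\cap B(x,3R)$ then satisfies $2ak<n_c(y)<4ak$, so that $y\in U_z\setminus\{z\}$. By (8), (11) and the choice $a=\nu+2$,
$$h(y)\le h(x)+(\nu+1)M=h'(x)-M.$$
Lemma 2 (iii) and (12) now give $|g(x)|\le\tau_0\tau^{-M}\tau^{h'(x)-h(z)-2}+\delta$. This proves (13).

By Lemma 2 (i), $|g(z)|\ge1/2$. The function $g_0:=\chi_{B(c,r)}f/g(z)$ vanishes outside $U_z$, and $\|g_0\|_\infty\le2\tau_0\tau^{H-2}\le\tau^H$. Since $\tau\ge4$, inequality (13) shows that $\Pi g_0$ satisfies (9) with $h'$ in place of $h$. Thus $z$ is a peak point for $\xi'$, which contradicts (10). ∎

To treat all points at once, we use the local lemma of Erdős and Lovász (1975) in the following form (Alon and Spencer, 2008, Corollary 5.1.2). Suppose that each of finitely many events has probability at most $p$, and is mutually independent of all but at most $N-1$ of the others. If $3pN\le1$, then with positive probability none of them occurs.

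**Proposition 4** *Let $R$ be large and let $\tau$ satisfy (6). Then $u$ and $\xi$ can be chosen so that every point of $E$ is dominated or is a peak point.*

**Proof** The event in Lemma 3 is determined by $h$ on $E\cap B(c(z),3\ell)$. It therefore depends only on the finitely many variables attached to points and centers in $B(z,6\ell)$. Events belonging to points more than $12\ell$ apart share no variables.

For large $R$ we have $2^{-k}\le1/(6N)$, so each event has probability at most $1/(3N)$. By the local lemma, any finite family of these events can be avoided. The variables range over a product of finite sets, which is compact. Hence all the events can be avoided simultaneously. ∎

## 4. Localized Kernels of a Riesz Type

We now show that the peak points form a complete interpolating set.

**Theorem 5** *Let $X$ satisfy (1), and let $\Pi$ be a projection kernel of order $\beta>d$. Then there are a set $Z\subseteq X$, with at most $C$ points in each unit ball, and functions $L_z\in\mathcal V$, $z\in Z$, such that*
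$$L_z(z')=\delta_{z,z'}\quad(z,z'\in Z),\qquad f=\sum_{z\in Z}f(z)L_z\quad(f\in\mathcal V),\tag{14}$$
*and*
$$|L_z(x)|\le Ce^{-\rho(x,z)/C},\qquad x\in X.\tag{15}$$
*Restriction to $Z$ is an isomorphism from $\mathcal V$ onto $\ell^\infty(Z)$ and from $\mathcal V\cap L^2(\mu)$ onto $\ell^2(Z)$. All bounds depend only on $C_0,d,\beta$.*

*In particular, if a kernel $K$ is localized of order $\beta>d$, then $\mathcal H_K$ has a Riesz basis $K_Z$.*

**Proof** Let $R$ be large, let $\tau:=\tau_0$, and choose $h$ by Proposition 4. Let $Z$ be the set of peak points, with peak functions $g_z$.

We first show that $Z$ is a uniqueness set for $\mathcal V$. Let $f\in\mathcal V$ be nonzero. By Lemma 2 it can be normalized so that $\sup_E|f|\tau^{-h}=1$. Then $f$ is admissible at every point of $E$. Since all points of $E\setminus Z$ are dominated, $|f|\tau^{-h}\le1/\tau$ on $E\setminus Z$. Hence $f$ does not vanish identically on $Z$.

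We next invert the matrix $F:=[g_z(x):x,z\in Z]$. Let $x\in X\setminus B(c(z),3\ell)$ and put $s:=\rho(x,c(z))-2\ell$. Then $s\ge\ell\ge R$ and $s\ge\rho(x,z)/4$, and every point of $U_z$ is at distance at least $s$ from $x$. By (3) and (7), for large $R$,
$$|g_z(x)|\le C\tau^H\exp\Big(-\frac{R^\beta}{4C_0}-\frac{\rho(x,z)}{16C_0}\Big)\le\tau^{-H-1}e^{-2\rho(x,z)/\ell}.\tag{16}$$
Put $W_{x,z}:=\tau^{-h(x)}F_{x,z}\tau^{h(z)}$. Then $W_{z,z}=1$. Since $B(c(z),3\ell)\subseteq B(z,4\ell)$, inequalities (9) and (16) give
$$|W_{x,z}|\le e^8\tau^{-1}e^{-2\rho(x,z)/\ell},\qquad x\ne z.$$

For a matrix $S$ indexed by $Z$, let $\|S\|_*$ be the supremum of all row and column sums of $|S_{x,z}|e^{\rho(x,z)/\ell}$. This norm is submultiplicative. By the counting bound in Lemma 1,
$$\|W-I\|_*\le Ck^DR^d/\tau\le1/2$$
for large $R$. We fix such an $R$, so that $\ell$, $\tau$ and $H$ become constants. The Neumann series gives $\|W^{-1}\|_*\le2$, and hence $\|F^{-1}\|_*\le C$.

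Define $L_z:=\sum_{y\in Z}(F^{-1})_{y,z}\,g_y$. By (16) and the bound $\|g_y\|_\infty\le C$, we have $|g_y(x)|\le Ce^{-\rho(x,y)/\ell}$ on $X$. This yields (15), and $L_z(z')=\delta_{z,z'}$ by construction. By dominated convergence, $\sum_zb_zL_z\in\mathcal V$ for every $b\in\ell^\infty(Z)$. Since $Z$ is a uniqueness set, (14) follows.

Finally, the quantities
$$\sum_z|L_z(x)|,\qquad\int|L_z|\,d\mu,\qquad\sum_z|\Pi(z,y)|,\qquad\int|\Pi(z,\cdot)|\,d\mu$$
are uniformly bounded. By the Schur test, the mutually inverse maps $b\mapsto\sum_zb_zL_z$ and $f\mapsto f|_Z=(\Pi f)|_Z$ are bounded in both the supremum norm and the $L^2$ norm. The adjoint of the restriction map on $\mathcal H_K$ sends the standard basis of $\ell^2(Z)$ to $K_Z$. Therefore $K_Z$ is a Riesz basis. ∎

A theorem of Seip shows that in the plane the condition $\beta>2$ cannot be relaxed to $\beta\ge2$.

**Proposition 6** *For every integer $d\ge2$ there is a kernel $K$ on $\mathbb R^d$, localized of order $2$, for which no $K_Z$ is a Riesz basis.*

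**Proof** On $\mathbb C=\mathbb R^2$ take
$$K(z,w):=\exp\big(\pi z\bar w-\pi|z|^2/2-\pi|w|^2/2\big).$$
This is the reproducing kernel of the Fock space, realized in $L^2(\mathbb R^2)$, and $|K(z,w)|=e^{-\pi|z-w|^2/2}$. By Seip (1992), an interpolating set for this space is separated and has upper Beurling density less than one, while a separated sampling set has lower Beurling density greater than one. No set is both.

For $d>2$, multiply $K$ by the indicator that the remaining coordinates of the two points lie in the same cube $j+[0,1)^{d-2}$, $j\in\mathbb Z^{d-2}$. The RKHS is then an orthogonal sum of copies of the Fock space, and each kernel function lies in one summand. A Riesz basis $K_Z$ would give one in each summand. ∎

For local kernels we may let $\tau$ tend to infinity, and this makes the Lagrange functions compactly supported.

**Theorem 7** *Let $X$ satisfy (1), and let $\Pi$ be a local projection kernel. Then there are a set $Z$, with boundedly many points in each unit ball, and functions $L_z\in\mathcal V$ that satisfy (14) and vanish outside $B(z,r_1)$. The radius $r_1$ depends only on $C_0,d,r_0$.*

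*Suppose in addition that $X\subseteq\mathbb R^d$ carries the Euclidean metric, and that $X,\mu,\Pi$ are invariant under translation by $p\mathbb Z^d$ for some $p\in\mathbb N$. Then $Z$ can be chosen invariant under $p'\mathbb Z^d$ for some multiple $p'$ of $p$. For this $Z$, restriction is also an isomorphism from $\mathcal V\cap L^2(\mu)$ onto $\ell^2(Z)$.*

**Proof** Take $\beta:=d+1$ and fix a large $R\ge r_0$, so that $\eta=0$. For each integer $\tau\ge\tau_0$, Proposition 4 gives a function $h_\tau$ with set of peak points $Z_\tau$. We pass to a sequence $\tau\to\infty$ along which $h_\tau(x)$ and $\chi_{Z_\tau}(x)$ are eventually constant for each $x\in E$. Denote the limits by $h$ and $\chi_Z$.

Let $z\in Z$, and consider the finite set
$$Y:=\{x\in E\cap B(c(z),3\ell):h(x)\le h(z)\}.$$
The restrictions to $Y$ of the functions $\Pi g_0$, with $g_0$ bounded and vanishing outside $U_z$, form a linear subspace of $\mathbb C^Y$. It is closed, and by (9) it contains vectors tending to the unit vector at $z$. Hence there is $g_z\in\mathcal V$, vanishing outside $B(c(z),3\ell)$, with
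$$g_z(z)=1,\qquad g_z(x)=0\quad\text{for all }x\in E\setminus\{z\}\text{ with }h(x)\le h(z).$$
For $F:=[g_z(x):x,z\in Z]$, a nonzero entry of $F-I$ requires $h(x)>h(z)$ and $\rho(x,z)\le4\ell$. Thus $(F-I)^H=0$. The finite sum $L_z:=\sum_y(F^{-1})_{y,z}g_y$ satisfies $L_z(z')=\delta_{z,z'}$ and vanishes outside $B(z,r_1)$, where $r_1:=4H\ell$.

Now let $x\in E\setminus Z$. Suppose that a nonzero $f\in\mathcal V$ vanishes at all $y\in E\cap U_x$ with $h(y)<h(x)$. For all large $\tau$ in our sequence, $x$ is dominated and $\tau^{h(x)}f/\|f\|_\infty$ is admissible at $x$. So $|f(x)|\le\|f\|_\infty/\tau$, which forces $f(x)=0$.

Since $U_x\subseteq B(x,3\ell)$, induction on $h(x)$ shows that $f(x)=0$ whenever $x\in E$ and $f\in\mathcal V$ vanishes on $Z\cap B(x,3\ell h(x))$. By (4) with $\eta=0$, we then have $f(x)=0$ whenever $x\in X$ and $f$ vanishes on $Z\cap B(x,r_1)$. Applying this to $f-\sum_{z\in Z\cap B(x,r_1)}f(z)L_z$ proves (14).

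In the periodic case, let $p'>12\ell$ be a multiple of $p$. Choose the two nets, the set $E$ and the map $z\mapsto c(z)$ compatibly with translation by $p'\mathbb Z^d$. Take $u$ and $\xi$ periodic, and independent on distinct orbits. A ball of radius $6\ell$ meets each orbit at most once. Hence Lemma 3 and the dependency bound in Proposition 4 are unchanged, and we obtain a periodic $Z$.

The functions $L_z$ are unique, so they are translates of finitely many bounded functions of bounded support. The Schur test applies as in Theorem 5. ∎

We close this section by returning to refinable kernels. For a localized kernel, the last two conditions in the definition of a multiresolution analysis are automatic. We also obtain a basis for the wavelet-like kernel $G:=K_1-K$, for which Xu and Zhang (2007, Lemma 19) constructed a frame.

**Corollary 8** *Let $\gamma$ be a linear map of $\mathbb R^d$ with $|\det\gamma|>1$. Let $K$ be $\gamma$-refinable, and localized of order $\beta>d$ with respect to Lebesgue measure. Then $\mathcal H_K$ has a multiresolution analysis. If moreover $\mathcal H_K$ carries the inner product of $L^2(\mathbb R^d)$ and $\Pi=K$, then $\mathcal H_G$ has a Riesz basis of the form $G_{Z'}$.*

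**Proof** Theorem 5 supplies a Riesz basis $K_Z$. If $f\in\bigcap_n\mathcal H_{K_n}$, then $f\circ\gamma^n\in\mathcal H_K$ for all $n$ (Xu and Zhang, 2007, Theorem 1). By (2) and the Cauchy–Schwarz inequality,
$$\|f\|_\infty\le C\|f\circ\gamma^n\|_{L^2}=C|\det\gamma|^{-n/2}\|f\|_{L^2}.$$
Letting $n\to\infty$ gives $f=0$.

For the second claim we may assume $K\ne0$. The isometric inclusion then forces $\lambda=|\det\gamma|$, so $\mathcal H_{K_1}$ also carries the inner product of $L^2$. Hence $G$ is the kernel of the orthogonal projection onto $\mathcal H_{K_1}\ominus\mathcal H_K$. It has order $\beta$, and Theorem 5 applies. ∎

## 5. Nested Sampling Sets for Refinable Functions

In this section $X=\mathbb R^d$ and $\gamma(x)=2x$. Let $\varphi$ be continuous and compactly supported, and let $A$ be a bounded, positive and boundedly invertible operator on $\ell^2(\mathbb Z^d)$. Xu and Zhang (2007, Section 6) studied the kernel
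$$K(x,y):=\sum_{i,j\in\mathbb Z^d}A_{i,j}\,\varphi(x-j)\overline{\varphi(y-i)}.\tag{17}$$
Its RKHS consists of the sums $\sum_jb_j\varphi(\cdot-j)$ with $b\in\ell^2(\mathbb Z^d)$, and its norm is equivalent to $\|b\|_{\ell^2}$. They proved that $K_{\mathbb Z^d}$ is a Riesz basis exactly when $\sum_j\varphi(j)e^{i(j,t)}$ has no real zeros. Once other sets are allowed, this condition can be dropped for every $\varphi$ with *linearly independent shifts*. This means that $\sum_jb_j\varphi(\cdot-j)=0$ implies $b=0$ for arbitrary sequences $b$. It holds, for instance, when the shifts are orthonormal.

**Corollary 9** *If $\varphi$ has linearly independent shifts, then the kernel (17) is local. It has a Riesz basis $K_Z$ with $Z$ periodic and with compactly supported Lagrange functions. In particular, $\mathcal H_K$ has a multiresolution analysis if and only if $K$ is refinable.*

**Proof** We recall why $\varphi$ has a compactly supported dual (Ben-Artzi and Ron, 1990). For $\theta\in C_c^\infty(\mathbb R^d)$, the sequence $\big(\int\varphi(y-j)\theta(y)\,dy\big)_j$ is finitely supported. By linear independence, no nonzero sequence annihilates all of these. They therefore exhaust the finitely supported sequences, and some $\theta$ gives the unit sequence at $0$.

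Then $\Pi(x,y):=\sum_j\varphi(x-j)\theta(y-j)$ is a periodic local projection kernel. The coefficients of $f\in\mathcal V$ are $b_j=\int f(y)\theta(y-j)\,dy$, so $\mathcal V\cap L^2=\mathcal H_K$ with equivalent norms. We apply Theorem 7 and Corollary 8. ∎

We now assume also that $\varphi$ is refinable, that is, $\varphi(\cdot/2)$ is a finite linear combination of integer shifts of $\varphi$. The spaces
$$\mathcal V_n:=\Big\{\sum_jb_j\varphi(2^n\cdot-j):b\in\ell^\infty(\mathbb Z^d)\Big\},\qquad n\in\mathbb Z,$$
increase with $n$. Each is the range of a local projection $\Pi_n$, obtained from $\Pi$ by dilation.

A *periodic family* is a family of compactly supported functions $g_z$, indexed by a locally finite set $Y$, such that for some $p\in\mathbb N$ we have $Y+j=Y$ and $g_{z+j}=g_z(\cdot-j)$ for all $j\in p\mathbb Z^d$. We use three terms.

- $Y$ is *free* for $\mathcal V_n$ if some periodic family in $\mathcal V_n$ satisfies $g_z(z')=\delta_{z,z'}$ for $z,z'\in Y$.
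- $Y$ *determines* $\mathcal V_n$ if some periodic family in $\mathcal V_n$ satisfies $f=\sum_{z\in Y}f(z)g_z$ for all $f\in\mathcal V_n$.
- $Y$ is a *Lagrange set* for $\mathcal V_n$ if one periodic family has both properties.

**Lemma 10** *Suppose that $Y\subseteq Y'$, that $Y$ is free for $\mathcal V_n$, and that $Y'$ determines $\mathcal V_n$. Then there is a Lagrange set $Z$ for $\mathcal V_n$ with $Y\subseteq Z\subseteq Y'$.*

**Proof** Let $(g_z)_{z\in Y}$ and $(g'_z)_{z\in Y'}$ be the two families. Put
$$Jf:=\sum_{z\in Y}f(z)g_z,\qquad Tb:=\sum_{z\in Y'}b_zg'_z.$$
The map $b\mapsto((I-J)Tb)|_{Y'}$ is a projection of $\ell^\infty(Y')$ onto the restrictions of the functions in
$$\mathcal W:=\{f\in\mathcal V_n:f|_Y=0\}.$$
Its matrix is a periodic local projection kernel on $Y'$ with counting measure.

We apply Theorem 7 on $Y'$ and extend the resulting Lagrange sequences by $T$. This gives a set $Z'\subseteq Y'$ and a periodic family $(L_z)_{z\in Z'}$ in $\mathcal W$ satisfying (14) for $\mathcal W$. Since $L_z(z)=1$, the set $Z'$ is disjoint from $Y$.

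For $z\in Y$, put $L_z:=g_z-\sum_{y\in Z'}g_z(y)L_y$. Then $L_z(z')=\delta_{z,z'}$ on $Z:=Y\cup Z'$. For $f\in\mathcal V_n$, expanding $f-Jf\in\mathcal W$ gives $f=\sum_{z\in Z}f(z)L_z$. ∎

The next theorem answers the second question of the introduction.

**Theorem 11** *Let $\varphi$ be a continuous compactly supported refinable function on $\mathbb R^d$ with linearly independent shifts. Then there are $m\in\mathbb N$ and Lagrange sets $Z_n$ for $\mathcal V_n$ such that*
$$Z_n\subseteq Z_{n+1},\qquad Z_{n+m}=2^{-m}Z_n,\qquad n\in\mathbb Z.$$
*The Lagrange functions $L_{n,z}$ are uniformly bounded, and their supports have diameter $O(2^{-n})$. For the kernel (17), the functions $\lambda^{-n/2}K_n(\cdot,z)$, $z\in Z_n$, form a Riesz basis for $\mathcal H_{K_n}$ with bounds independent of $n$.*

**Proof** By continuity and linear independence, no nonzero sequence annihilates all the sequences $(\varphi(x-j))_j$ with $x$ a dyadic rational point. As in Corollary 9, the coefficient $b_0$ of $f\in\mathcal V_0$ is therefore a fixed finite combination of values of $f$ at such points. By translation, $2^{-q}\mathbb Z^d$ determines $\mathcal V_0$ for some $q\in\mathbb N$.

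If $\varphi$ vanished on $\mathbb Z^d$, refinability would make it vanish at all dyadic points, and hence everywhere. So some shift of $\varphi$ is nonzero at $0$, and $2^s\mathbb Z^d$ is free for $\mathcal V_0$ when $s\in\mathbb N$ is large. Lemma 10 gives a Lagrange set $Z_0$ for $\mathcal V_0$ with
$$2^s\mathbb Z^d\subseteq Z_0\subseteq2^{-q}\mathbb Z^d.$$
Put $m:=s+q$. Then $Z_m:=2^{-m}Z_0$ is a Lagrange set for $\mathcal V_m$, and $Z_m\supseteq2^{-q}\mathbb Z^d\supseteq Z_0$.

For $0<n<m$, the family $\Pi_nL_{m,z}$ shows that $Z_m$ determines $\mathcal V_n$. Also, a Lagrange set for $\mathcal V_{n-1}$ is free for $\mathcal V_n$. Successive applications of Lemma 10 thus give Lagrange sets $Z_0\subseteq Z_1\subseteq\dots\subseteq Z_m$. We define the remaining sets by $Z_{n+m}=2^{-m}Z_n$.

The sets $2^nZ_n$ run through at most $m$ Lagrange sets for $\mathcal V_0$. This gives the uniform bounds for $L_{n,z}$. By the Schur test, each of these sets gives a Riesz basis of kernel functions for $\mathcal H_K$. The map $f\mapsto\lambda^{n/2}f(2^n\cdot)$ is unitary from $\mathcal H_K$ onto $\mathcal H_{K_n}$ (Xu and Zhang, 2007, Theorem 1), and it sends $K(\cdot,2^nz)$ to $\lambda^{-n/2}K_n(\cdot,z)$. ∎

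## 6. A Discussion of Applications and Conclusions

We first return to learning from expanding data. Let $K$ be a refinable kernel of the form (17), with $\varphi$ as in Theorem 11. Suppose that outputs $y_z$ are observed on $Z_n$ at stage $n$, and let $f_n$ be the interpolating predictor.

- **Reuse of samples.** Since $Z_n\subseteq Z_{n+1}$, no sample is discarded when the kernel is refined.
- **Conditioning.** The kernel matrices of $K_n$ on all finite subsets of $Z_n$ have condition numbers bounded independently of $n$. The same holds after adding any positive multiple of the identity.
- **Cost of an update.** We have
$$f_{n+1}=f_n+\sum_{z\in Z_{n+1}\setminus Z_n}\big(y_z-f_n(z)\big)L_{n+1,z}.$$
Each value $f_n(z)$ involves boundedly many old samples, so each new sample costs a bounded number of operations.

Our second application uses the fact that Theorem 5 needs no periodicity. It is a bivariate counterpart, for quasi-uniform meshes, of the theorem of Demko (1985) on univariate splines. Let $S^r_n(\Delta)$ be the space of $C^r$ piecewise polynomials of degree at most $n$ on a triangulation $\Delta$ of a polygon $\Omega$.

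**Corollary 12** *Let $n\ge3r+2$. Suppose that for some $t>0$, every triangle of $\Delta$ has diameter at most $t$ and contains a disc of radius $\sigma t$. Then $S^r_n(\Delta)$ has a unisolvent set of points whose Lagrange interpolation operator on $C(\Omega)$ has norm bounded in terms of $n$ and $\sigma$ only.*

**Proof** Rescale so that $t=1$. By Davydov and Schumaker (2002), $S^r_n(\Delta)$ has a stable local minimal determining set (see also Lai and Schumaker, 2007, Chapter 11). Thus it has a basis $B_i$ dual to certain Bernstein–Bézier coefficient functionals $\Lambda_i$, each attached to a triangle $T_i$. The numbers $\|B_i\|_\infty$ are bounded in terms of $n$ and the smallest angle, and $B_i$ is supported within a bounded number of layers of triangles around $T_i$.

On $S^r_n(\Delta)$, the functional $\Lambda_i$ is integration against a polynomial $p_i$ on $T_i$, and $p_i$ is bounded there in terms of $n$ and $\sigma$. Hence
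$$\Pi(x,y):=\sum_iB_i(x)p_i(y)\chi_{T_i}(y)$$
is a local projection kernel on $\Omega$ with range $S^r_n(\Delta)$. Its constants depend only on $n$ and $\sigma$, and we apply Theorem 5. ∎

In conclusion, sufficiently strong localization guarantees a Riesz basis of kernel functions in every dimension. For refinable functions with linearly independent shifts, the sampling sets can moreover be nested through all scales. The constants in our proofs are very large, and we do not propose the construction as a numerical method.

Three questions are not settled here. First, for $d\ge3$, Theorem 5 and Proposition 6 leave the range $2<\beta\le d$. Second, in the absence of periodicity, Theorems 5 and 7 give stability and compact support on possibly different sets. Third, we do not know whether Corollary 9 keeps its Riesz basis conclusion in every dimension when the shifts of $\varphi$ are stable but linearly dependent.
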